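# On the Cost of Refreshing Samples in Non-Stationary Algorithms for Two-Player Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the worst-case loss of sample-based non-stationary algorithms for discounted zero-sum Markov Games (MGs). Let $H=1/(1-\gamma)$, let $m$ be the period of the output strategy, and give each iteration a large fresh batch of $n$ samples for each of the $N$ state-action triples. In units of $\sqrt{\log N/n}$, the loss is $H^{3/2}+H^2/m$ for Non-Stationary Value Iteration, $H^2$ for Policy Search by Dynamic Programming with rollouts, and $H^{5/2}$ for Non-Stationary Policy Iteration. A period of $\sqrt H$ thus gives value iteration the whole benefit of non-stationarity, while no period improves the rate of policy iteration. We then show that policy iteration suffers from the refreshing itself. If a fraction $\alpha$ of the batch is redrawn at each iteration, its loss is of order $H^{3/2}+\sqrt\alpha H^{5/2}$. The square root is due to the opponent: with a single player, $\sqrt\alpha$ can be replaced by $\alpha$, up to a logarithmic factor.

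## 1 Introduction

Zero-sum Markov Games (MGs) [15] add an adversary to Markov Decision Processes (MDPs). When the dynamics is only available through samples, they are commonly solved by approximate forms of value or policy iteration. An error $\epsilon$ per iteration can then cause a loss of order $H^2\epsilon$, where $H=1/(1-\gamma)$ [4]. For MDPs, Scherrer and Lesner [14] reduced this to $H(1+H/m)\epsilon$ by cycling through the last $m$ policies.

Pérolat, Piot, Scherrer and Pietquin [12] carried this idea over to games. They proved the same bound for Non-Stationary Value Iteration (NSVI) and Non-Stationary Policy Iteration (NSPI), and a bound $H\epsilon$ for two versions of Policy Search by Dynamic Programming (PSDP) [3]. The bounds for NSVI and NSPI are tight against adversarial errors [10]. Yet in the experiments of [12], where samples are redrawn at every iteration, NSVI did best. The authors attributed this to the different origins of $\epsilon$: a regression in NSVI, and a best-response computation in NSPI.

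This paper asks whether that advantage is a theorem. *When the errors come from sampling, what does each algorithm lose, and how much does the period buy?* Our first contribution is a pair of matching upper and lower bounds for each algorithm and every period. They separate NSVI from NSPI by a factor of up to $H$. Our second contribution is the exact loss of NSPI as a function of the rate at which samples are replaced. It shows that evaluating a best response is more sensitive to this rate than evaluating a policy.

Dynamic programming with fresh samples goes back to Kearns and Singh [8], and Haskell, Jain and Kalathil [6] gave upper bounds for both value and policy iteration. With one fixed batch, the total-variance method gives the minimax rate $H^{3/2}/\sqrt n$ in MDPs [2, 1], and in games with a suitable planner [17]. Kozuno et al. [9] obtain the minimax sample complexity with regularized value iteration, for non-stationary and for last-iterate outputs. Our aim is not a new minimax algorithm. It is closer to the tight analysis of Q-learning in [11] and to the work of Xi and Xie [16]. They show that fitted Q-iteration, on a fixed dataset and with a well-chosen function class, suffers from a drift between iterates which a fully non-stationary output removes. To our knowledge, none of these works determines the dependence on the period or on the refresh rate, or separates value iteration from policy iteration.

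Section 2 fixes the notation and the sampling model. Section 3 describes the algorithms and gives the upper bounds. Section 4 presents games that attain them, and Section 5 compares the results. Proofs are in the appendices.

## 2 Background

We consider a finite MG with state set $S$, kernel $p$, known rewards $r\in[0,1]$ and discount factor $\gamma\in[1/2,1)$. A *triple* $x=(s,a,b)$ consists of a state, an action of the maximizer and an action of the minimizer. There are at most $N$ triples. We write
$$H=\frac1{1-\gamma},\qquad L=\log(8N),\qquad \epsilon_n=\sqrt{L/n}.$$
The letters $c,C$ denote positive absolute constants, and $K$ denotes a fixed polynomial in $H$ and $N$. All three may change from line to line. The norm $\|\cdot\|$ is the sup-norm, and $[Z]_q=(E|Z|^q)^{1/q}$.

For $f:S\to\mathbb R$, let $Pf(x)=\sum_{s'}p(s'|x)f(s')$ and $\mathrm{Var}_Pf=P(f^2)-(Pf)^2$. For a stationary strategy $\mu$ of the maximizer, let
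$$\mathcal T_\mu f(s)=\min_b\sum_a\mu(a|s)\,(r+\gamma Pf)(s,a,b),\qquad \mathcal Tf=\max_\mu\mathcal T_\mu f .$$
The operator $\mathcal T_{\mu,\nu}$ averages over $b\sim\nu(\cdot|s)$ instead of minimizing. These operators are monotone, and adding a constant $u$ to $f$ adds $\gamma u$ to the result. The optimal value $v^*$ and an optimal strategy $\mu^*$ satisfy $v^*=\mathcal Tv^*=\mathcal T_{\mu^*}v^*$. We write $\mathrm{val}$ for the value of a matrix game.

A non-stationary strategy is a sequence $\pi=(\pi(0),\pi(1),\dots)$. Its value from step $t$ onward, against a best response, is
$$v_\pi^t=\lim_{j\to\infty}\mathcal T_{\pi(t)}\cdots\mathcal T_{\pi(j)}0 ,$$
and $v_\pi=v^0_\pi$. We write $v^t_\pi[P']$ when the kernel is replaced by $P'$.

Each algorithm produces strategies $\mu_1,\mu_2,\dots$, and the $\mu_j$ with $j\le0$ are fixed arbitrarily. The strategy $\mu_{k,m}$ repeats $\mu_k,\dots,\mu_{k-m+1}$ cyclically, and $\mu_{k,\infty}=(\mu_k,\mu_{k-1},\dots)$. The *loss* after $k$ iterations is
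$$\ell_k=\|v^*-v_{\mu_{k,m}}\|.$$
Ties are broken by any fixed rule that returns a pure action at states where the opponent has only one action.

A *batch* holds $n$ independent successors of each triple. Between two iterations, each of them is independently redrawn with probability $\alpha\in[0,1]$, the *refresh rate*. Batch $k$ defines an empirical kernel $\hat P_k$ and operators $\hat{\mathcal T}_k$ and $\hat{\mathcal T}_{k,\mu}$.

The case $\alpha=1$ is the tabular protocol of [12], with three simplifications: samples are spread evenly over the triples, there is no regularization, and inner loops are solved exactly.

## 3 Algorithms

### 3.1 Non-Stationary Value Iteration

NSVI starts from $v_0=0$, computes $v_k=\hat{\mathcal T}_kv_{k-1}=\hat{\mathcal T}_{k,\mu_k}v_{k-1}$, and returns $\mu_{k,m}$.

**Theorem 1.** *Let $\alpha=1$, $n\ge H^2L$ and $1\le m\le k$. Then NSVI satisfies*
$$E\ell_k\le C\Big(H^{3/2}+\frac{H^2}{m}\Big)\epsilon_n+CH^2\gamma^k .$$

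*Proof.* See Appendix B. □

**Remark 1.** One backup has an error of order $H\epsilon_n$, so the bound of [12] gives $(H^2+H^3/m)\epsilon_n$. That bound keeps improving until $m\approx H$, whereas Theorem 1 reaches its final order at $m\approx\sqrt H$.

**Remark 2.** Restarting the cycle costs $\|v_k-v_{k-m}\|$ once per period. The two iterates have almost the same law, so their biases cancel and only their fluctuations remain. We bound these by $CH\epsilon_n$. The difficulty is that, in a game, $v_k$ is neither a convex nor a smooth function of the errors.

### 3.2 Policy Search by Dynamic Programming (PSDP)

At iteration $k$, PSDP2 draws $n$ fresh rollouts from each triple $x$. They follow $(\mu_{k-1},\nu_{k-1}),\dots,(\mu_1,\nu_1)$, and their mean discounted return is $Q_k(x)$. The pair $(\mu_k,\nu_k)$ is a saddle point of $Q_k$ at every state. The output begins with $\mu_k,\dots,\mu_1$, and its continuation is immaterial.

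**Theorem 2.** *PSDP2 satisfies $E\ell_k\le3H^2\epsilon_n+H\gamma^k$.*

*Proof.* See Appendix C. □

**Remark 3.** This is the bound of [12] combined with Hoeffding's inequality. What we add is that sampling errors attain it (Section 4). The other variant, PSDP1, computes a best response to all past strategies. Apart from its terminal value, it is the case $m=\infty$ of the next algorithm, and we identify the two.

### 3.3 Non-Stationary Policy Iteration

At iteration $k$, NSPI computes $u_k=v_{\mu_{k-1,m}}[\hat P_k]$, the value of its current strategy against a best response in the empirical game. It then chooses $\mu_k$ with $\hat{\mathcal T}_{k,\mu_k}u_k=\hat{\mathcal T}_ku_k$.

**Theorem 3.** *For all $m\in\{1,2,\dots,\infty\}$, $\alpha\in[0,1]$ and $n\geq1$, NSPI satisfies*
$$\limsup_k E\ell_k\le C\big(1+\sqrt\alpha\,H\big)H^{3/2}\epsilon_n+\frac Kn .$$
*If the game is an MDP, it also satisfies*
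$$\limsup_k E\ell_k\le C\big(1+\alpha H+\sqrt{\alpha HL}\big)H^{3/2}\epsilon_n+\frac Kn .$$

*Proof.* See Appendix D. □

**Remark 4.** One evaluation has an error of order $H^{3/2}\epsilon_n$, so the bound of [12] gives $(1+H/m)H^{5/2}\epsilon_n$. The factor $1+H/m$ is absent from Theorem 3 because each iteration is an exact improvement step in *some* game. The accumulating cost comes from passing from one empirical game to the next.

### 3.4 Summary

The leading terms, in units of $\epsilon_n$, are as follows.

| Algorithm | Samples | From [12] | This paper (tight) |
|---|---|---|---|
| NSVI, period $m$ | fresh | $H^2+H^3/m$ | $H^{3/2}+H^2/m$ |
| PSDP2 | fresh rollouts | $H^2$ | $H^2$ |
| NSPI, period $m\le\infty$ | fresh | $H^{5/2}+H^{7/2}/m$ | $H^{5/2}$ |
| NSPI, period $m\le\infty$ | refresh rate $\alpha$ | $H^{5/2}+H^{7/2}/m$ | $H^{3/2}+\sqrt\alpha H^{5/2}$ |

## 4 Hard Games

The tightness examples of [4, 14, 10] choose the errors by hand. Here we may only choose the game.

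**Theorem 4.** *There are absolute constants $c,C$ with the following property. Fix $H\ge2$, $N\ge H^C$, $m$ and $\alpha$. For every sufficiently large $n$, each inequality below holds in some game with at most $N$ triples.*

1. *For NSVI with $\alpha=1$ and $m<\infty$: $\ \liminf_kE\ell_k\ge c\,(H^{3/2}+H^2/m)\,\epsilon_n$.*
2. *For PSDP2: $\ \liminf_kE\ell_k\ge c\,H^2\epsilon_n$.*
3. *For NSPI with $m\le\infty$: $\ \liminf_kE\ell_k\ge c\,(H^{3/2}+\sqrt\alpha H^{5/2})\,\epsilon_n$.*

*The game can be taken to be an MDP in parts 1 and 2, and in part 3 when $\alpha=1$.*

*Proof.* See Appendix E. □

The proof uses the games below. Each has a small parameter $\delta>0$ and an absorbing *sink* with reward $0$. Unspecified rewards are $0$, and transitions are deterministic unless a probability is given. Set $M=\lfloor H\rfloor$ and $V=1/(1-\gamma^2)\in(H/2,H)$. A *lottery paying $r$* is a state with one action and reward $r$, which stays in place with probability $\gamma$ and otherwise falls into the sink. Its value is $rV$.

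**The ladder.** There are states $0,\dots,M$. State $i$ has $J$ *stop* actions, each leading to its own lottery paying $\gamma^i(1-\delta)^i$. For $i\geq1$ it also has an action that *descends* to $i-1$.

It is optimal to descend to $0$. However, stopping at $i$ is judged by the best of $J$ estimates, while an earlier decision to stop at $i-1$ is judged by one new estimate. The mistake therefore climbs one rung per iteration.

**The guessing ladder.** There are states $0,\dots,M$ and $J$ shared lotteries paying $1$. At state $i$ the opponent names a lottery $b$. Simultaneously, the maximizer either descends to $i-1$ (if $i\ge1$) or stops with a guess $a\in\{1,\dots,J\}$. Stopping earns
$$\gamma^i\big(\tfrac12\mathbf 1_{a=b}+(M-i)\delta\big)$$
and leads to lottery $b$ through a corridor of $i$ states.

A maximin guess makes the opponent exactly indifferent. Any change in the estimates can then be exploited to first order, and this produces the factor $\sqrt\alpha$.

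**The waiting room.** States $x_0,\dots,x_m$ form a cycle with reward $1$. Each moves to the next with probability $\gamma$, and otherwise to the sink. Let $r_0=(1-\gamma)V$. At a gate $z$, the player may *exit* to $x_0$ with reward $r_0$, or *wait* with reward $r_0-\delta$. Waiting returns to $z$ after $m$ steps, through $m-1$ states with reward $r_0$.

Noise can make it look better to enter the cycle $m$ steps later. A strategy of period $m$ that waits once then waits forever.

## 5 A Comparison

With fresh samples, consider a worst-case expected loss $\varepsilon$. For $N\ge H^C$ and $\varepsilon\to0$, the batch size it requires is of order $L/\varepsilon^2$ times
$$H^3+H^4/m^2\ \text{ for NSVI},\qquad H^4\ \text{ for PSDP2},\qquad H^5\ \text{ for NSPI}.$$
Stationary value iteration already matches PSDP2, although PSDP2 is charged only one sample per rollout. It also beats NSPI with any period. With $\sqrt H$ stored strategies, NSVI is ahead of both.

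For NSPI, the relevant parameter is $\alpha$. Keeping the first batch forever reduces the worst-case loss by a factor of order $H$ compared with drawing a new one each time.

The refresh rate that NSPI tolerates depends on whether there is an opponent. Take $N=H^C$ and $\alpha=1/H$. The loss is then at most of order $H^{3/2}\sqrt{\log H}\,\epsilon_n$ in every MDP, but of order $H^2\epsilon_n$ in some game. To recover the rate $H^{3/2}\epsilon_n$ in games, a sample must be kept for about $H^2$ iterations. This gives a precise form to the distinction drawn in [12] between evaluating a policy and evaluating a best response.

These results agree with the lead of NSVI observed in [12]. They concern worst-case games and large batches, however, and do not describe the small-batch experiments on random games, where a longer period also helped NSPI.

## 6 Conclusion

NSVI and NSPI have the same tight bound against adversarial errors, but different rates under sampling. NSVI needs a period of order $\sqrt H$. The worst-case rate of NSPI does not depend on the period, and is governed instead by the square root of the refresh rate.

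Three questions remain open. Our lower bounds use the central limit theorem and give no explicit threshold on $n$. For $0<\alpha<1$, we have not determined the exact rate of NSPI in MDPs or in turn-based games. Finally, we have analyzed NSVI only for $\alpha=1$.

## A Two Lemmas

The first lemma is a one-step form of the total-variance argument [2]. For $0<\lambda\le1/H$, set
$$\phi(u)=u+\lambda u^2,\qquad \psi(u)=H-\phi(H-u)=u-\lambda(H-u)^2 .$$
On $[0,H]$, both maps are increasing and $3$-Lipschitz, and $\psi(u)\le u\le\phi(u)$. The map $\phi$ is convex and $\psi$ is concave.

**Lemma 1.** *Let $P^1,P^2$ be kernels with operators $\mathcal T^1_\mu,\mathcal T^2_\mu$. For $f\in[0,H]^S$, put*
$$\beta(f)=\max_x\big(3|(P^1-P^2)f|(x)-\lambda\mathrm{Var}_{P^2}f(x)\big)_+ .$$
*Then for every $\mu$,*
$$\phi(\mathcal T^1_\mu f)\le\mathcal T^2_\mu\phi(f)+\lambda H+\beta(f),\qquad\psi(\mathcal T^1_\mu f)\ge\mathcal T^2_\mu\psi(f)-\lambda H-\beta(f).$$

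*Proof.* By convexity, $(r+\gamma y)^2\le Hr^2+\gamma y^2$, so $\phi(r+\gamma y)\le r+\gamma\phi(y)+\lambda H$. Moreover $\phi(P^2f)=P^2\phi(f)-\lambda\mathrm{Var}_{P^2}f$, which gives $\phi(P^1f)\le P^2\phi(f)+\beta(f)$. Hence, at every triple,
$$\phi(r+\gamma P^1f)\le r+\gamma P^2\phi(f)+\lambda H+\beta(f).$$
Applying this to $1-r$ and $H-f$ gives
$$\psi(r+\gamma P^1f)\ge r+\gamma P^2\psi(f)-\lambda H-\beta(f).$$
In both inequalities, average over $a\sim\mu$ using Jensen's inequality, and then minimize over $b$. □

**Lemma 2.** *For each triple $x$, let $\xi(x)$ be the mean of $n$ i.i.d. centered variables, bounded by $H$ in absolute value and with variance at most $AW(x)$. If $\lambda H\le3A$, then $B=\max_x(3|\xi(x)|-\lambda W(x))_+$ satisfies $[B]_2\le CAL/(n\lambda)$.*

*Proof.* Let $\theta=\lambda/(3A)\le1/H$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $E\exp\big(n\theta(\pm\xi(x)-\theta AW(x))\big)\le1$. Markov's inequality and a union bound give $\Pr\big(B>9Au/(n\lambda)\big)\le2Ne^{-u}$. Integrating this tail proves the claim. □

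## B Proof of Theorem 1

We use the following inequality of [5, Theorem 2]. Let $Z$ be a function of independent variables, and let $Z_i'$ be its value when the $i$-th variable is redrawn. Let $\mathcal V=\sum_iE'(Z-Z'_i)^2$, where $E'$ averages over the redrawn variable. Then for $q\ge2$,
$$[Z-EZ]_q\le C\sqrt{q\,[\mathcal V]_{q/2}}.\tag{1}$$

**Lemma 3.** *If $\alpha=1$ and $n\ge H^2L$, then $E\|v_k-Ev_k\|\le CH\epsilon_n$ for every $k$.*

*Proof.* **Smoothing.** Fix $k$ and a state $s$, and let $\omega$ denote the samples. For $z=(z_j(x))_{j\le k,\,x}$, define $w_0=0$ and
$$Y_j=r+z_j+\gamma\hat P_jw_{j-1},\qquad Q_j=\mathrm{clip}_{[0,H]}Y_j,\qquad w_j=\mathrm{val}\,Q_j .$$
Put $F(\omega,z)=w_k(s)$, so that $F(\omega,0)=v_k(s)$. The function $F$ is nondecreasing in $z$ and $\gamma^{k-j}$-Lipschitz in $z_j$. It is therefore differentiable at almost every $z$, with $\partial_{j,x}F\ge0$ and $\sum_x\partial_{j,x}F\le\gamma^{k-j}$.

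Let the $z_j(x)$ be independent with density $e^{-|u|/\tau}/(2\tau)$, where $\tau=H/n$. Set $\bar F(\omega)=E_zF(\omega,z)$. Since $E\|z_j\|\le\tau L$,
$$|\bar F-v_k(s)|\le H^2L/n\le H\epsilon_n.\tag{2}$$

**A gradient bound.** Fix $\omega$ and $z$. Let
$$W_j=\mathrm{Var}_{\hat P_j}w_{j-1},\qquad h_j=\gamma W_j-H(1+|z_j|).$$
Let $\chi(u)=u(H-u)$ and $g(u)=u+\theta\chi(u)$ with $0<\theta\le1/H$. The map $g$ is increasing and concave from $[0,H]$ onto itself. Using an optimal strategy of the minimizer for $Q$, Jensen's inequality gives $\mathrm{val}\,g(Q)\le g(\mathrm{val}\,Q)$.

We claim that the iterates computed with $z+\theta h$ are at most $g(w_j)$. This holds for $j=0$. Assume it for $j-1$, and let $y=\hat P_jw_{j-1}$. Since $\hat P_j\chi(w_{j-1})=\chi(y)-W_j$, the new unclipped entries are at most
$$Y_j+\theta\big(\gamma\chi(y)-H(1+|z_j|)\big)\le Y_j+\theta\chi(Q_j).$$
The last step uses that $\chi$ is nonnegative and $H$-Lipschitz on $[0,H]$, and that $|Q_j-y|\le|Y_j-y|\le1+|z_j|$. Clipping the right side gives $g(Q_j)$, because $\chi$ vanishes at $0$ and $H$. This proves the claim.

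Thus $F(\omega,z+\theta h)\le F(\omega,z)+\theta H^2/4$. Differentiating at $\theta=0$ gives, for almost every $z$,
$$\gamma\sum_{j,x}W_j(x)\,\partial_{j,x}F\le\frac{H^2}4+H\sum_j\gamma^{k-j}(1+\|z_j\|).$$
Since $\tau L\le1$, it follows that for every $\omega$,
$$E_z\sum_{j,x}W_j(x)\,\partial_{j,x}F\le CH^2.\tag{3}$$

**Redrawing one sample.** Replace one successor $s'$ of $x$ in batch $j$ by $s''$, and call the result $\omega'$. The effect on $F$ is that of shifting $z_j(x)$ by
$$\Delta=\gamma\big(w_{j-1}(s'')-w_{j-1}(s')\big)/n.$$
This shift does not depend on $z_j(x)$, and $|\Delta|\le\tau$. As in the analysis of perturbed leaders [7], a shift of at most $\tau$ changes the density by a factor of at most $e$. Because $\partial_{j,x}F\ge0$, integrating along the shift gives
$$|\bar F(\omega')-\bar F(\omega)|\le e\,E_z\big[|\Delta|\,\partial_{j,x}F\big].$$
By Jensen's inequality and $\partial_{j,x}F\le1$, the square is at most $e^2E_z[\Delta^2\partial_{j,x}F]$. Put $D_j=(\hat P_j-P)w_{j-1}$. Averaging over $s''$ and summing over all samples, we get for $Z=\bar F$
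$$\mathcal V\le\frac{e^2}nE_z\sum_{j,x}\big(\mathrm{Var}_Pw_{j-1}+W_j+D_j^2\big)(x)\,\partial_{j,x}F.\tag{4}$$

**Comparing the variances.** For fixed $z$, the function $w_{j-1}$ is independent of batch $j$. Fix $x$ and write $\sigma^2=\mathrm{Var}_Pw_{j-1}(x)$. With probability at least $1-3e^{-u}$, we have at $x$
$$D_j^2\le\frac{H^2u}{2n},\qquad W_j+D_j^2\ge\sigma^2-\sqrt{\frac{2H^2\sigma^2u}n}\ge\frac{\sigma^2}2-\frac{H^2u}n .$$
The first bound is Hoeffding's inequality. The second is the sub-Gaussian lower tail for a mean of nonnegative variables, applied to $(w_{j-1}(s')-Pw_{j-1}(x))^2$, whose second moment is at most $H^2\sigma^2$.

Hence $R_j=\max_x(\mathrm{Var}_Pw_{j-1}+D_j^2-2W_j)_+(x)$ exceeds $4H^2u/n$ with probability at most $3Ne^{-u}$. So $[R_j]_{L/2}\le CH^2L/n$ for each $z$. The bracket in (4) is at most $3W_j+R_j$. By (3) and Minkowski's inequality,
$$[\mathcal V]_{L/2}\le\frac Cn\Big(H^2+\frac{H^3L}n\Big)\le\frac{CH^2}n .$$
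Now (1) with $q=L$, together with (2), gives $[v_k(s)-Ev_k(s)]_L\le CH\epsilon_n$. Taking the maximum over $s$ costs a factor $N^{1/L}\le e$. □

*Proof of Theorem 1.* Apply Lemma 1 with $P^1=\hat P_j$, $P^2=P$ and $\lambda=\sqrt{L/(nH)}$, and set $e_j=\lambda H+\beta(v_{j-1})$. Conditionally on $v_{j-1}$, Lemma 2 applies with $A=1$ and gives $Ee_j\le C\sqrt H\epsilon_n$.

Since $v_j\ge\hat{\mathcal T}_{j,\mu^*}v_{j-1}$, we have $\psi(v_j)\ge\mathcal T_{\mu^*}\psi(v_{j-1})-e_j$. Therefore
$$v_k\ge\psi(v_k)\ge v^*-\sum_{j\le k}\gamma^{k-j}e_j-2H\gamma^k .$$

In the other direction, $\phi(v_j)\le\mathcal T_{\mu_j}\phi(v_{j-1})+e_j$. With $\mathcal U=\mathcal T_{\mu_k}\cdots\mathcal T_{\mu_{k-m+1}}$, this gives
$$\phi(v_k)\le\mathcal U\phi(v_k)+\Gamma,\qquad\Gamma=3\gamma^m\|v_k-v_{k-m}\|+\sum_{t<m}\gamma^te_{k-t}.$$
The fixed point of $\mathcal U$ is $v_{\mu_{k,m}}$. Iterating yields $v_k\le\phi(v_k)\le v_{\mu_{k,m}}+\Gamma/(1-\gamma^m)$.

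The vector $\hat{\mathcal T}_k\cdots\hat{\mathcal T}_{m+1}0$ has the law of $v_{k-m}$ and lies within $\gamma^{k-m}H$ of $v_k$. So $\|Ev_k-Ev_{k-m}\|\le\gamma^{k-m}H$, and Lemma 3 gives
$$E\|v_k-v_{k-m}\|\le CH\epsilon_n+\gamma^{k-m}H .$$
Combining these bounds with $\gamma^m/(1-\gamma^m)\le H/m$ proves the theorem. □

## C Proof of Theorem 2

Let $u_0=0$, $u_k=\mathcal T_{\mu_k,\nu_k}u_{k-1}$ and $e_k=\|Q_k-r-\gamma Pu_{k-1}\|$. The returns lie in $[0,H]$ and have conditional mean $r+\gamma Pu_{k-1}$. Hoeffding's maximal inequality gives $Ee_k\le H\epsilon_n/\sqrt2$.

Each of $u_k$, $\mathcal T_{\mu_k}u_{k-1}$ and $\mathcal Tu_{k-1}$ is within $e_k$ of $\mathrm{val}\,Q_k$. With $\Sigma=\sum_{j\le k}\gamma^{k-j}e_j$, induction gives
$$\mathcal T_{\mu_k}\cdots\mathcal T_{\mu_1}0\ge u_k-2\Sigma\ge\mathcal T^k0-4\Sigma\ge v^*-H\gamma^k-4\Sigma .$$
Rewards are nonnegative, so the left side is at most the value of the output. □

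## D Proof of Theorem 3

We may assume $n\ge3HL$, since otherwise $K/n\geq H$ for a suitable $K$. Write
$$\pi_k=\mu_{k,m},\qquad y_k=v_{\pi_k}[\hat P_k],\qquad d_{k+1}=u_{k+1}-y_k=v_{\pi_k}[\hat P_{k+1}]-v_{\pi_k}[\hat P_k].$$

**Step 1: improvement within one empirical game.** This adapts the rotation argument of [14]. Let $f_t=v^t_{\pi_{k-1}}[\hat P_k]$. After its first step, $\pi_k$ coincides with $\pi_{k-1}$, except that it plays $\mu_k$ at the positions $t\equiv-1\pmod m$. There are no such positions if $m=\infty$.

At those positions $f_{t+1}=u_k$, so $\hat{\mathcal T}_{k,\mu_k}f_{t+1}\ge f_t$. Monotonicity then gives
$$v^{t+1}_{\pi_k}[\hat P_k]\ge v^t_{\pi_{k-1}}[\hat P_k]\quad(t\ge0),\qquad y_k\ge\hat{\mathcal T}_ku_k.\tag{5}$$

**Step 2: a crude bound.** Let $\eta_k=\max_x\|\hat p_k(\cdot|x)-p(\cdot|x)\|_1$, so that $[\eta_k]_4\le K/\sqrt n$. Replacing $P$ by $\hat P_k$ changes the value of any strategy by at most $H^2\eta_k$. Put $\rho_k=\sum_{t\geq0}\gamma^t\|v^*-v^t_{\pi_k}\|$. By (5),
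$$\ell_k\le\gamma\ell_{k-1}+3H^2\eta_k,\qquad\rho_k\le\ell_k+\gamma\rho_{k-1}+2H^3\eta_k .$$
Hence $[\rho_k]_4\le K/\sqrt n$ for all large $k$. From now on we consider only such $k$.

**Step 3: changing the kernel.** Take $P^1,P^2\in\{P,\hat P_k,\hat P_{k+1}\}$. Iterating both parts of Lemma 1 along $\pi_k$ gives
$$\|v_{\pi_k}[P^1]-v_{\pi_k}[P^2]\|\le\lambda H^2+\sum_{t\ge0}\gamma^t\beta\big(v^{t+1}_{\pi_k}[P^1]\big).$$
The arguments of $\beta$ depend on the samples, so we compare them with $v^*$. Let $\eta=\eta_k+\eta_{k+1}$ and
$$B=\max_x\big(3|(P^1-P^2)v^*|-\lambda\mathrm{Var}_Pv^*\big)_+(x).$$
For every $f\in[0,H]^S$ we have $|\mathrm{Var}_{P^2}f-\mathrm{Var}_Pv^*|\le4H\|f-v^*\|+3H^2\eta$. Thus
$$\beta(f)\le B+K(\eta+\lambda)(\eta+\|f-v^*\|).\tag{6}$$
It follows that
$$\|v_{\pi_k}[P^1]-v_{\pi_k}[P^2]\|\le\lambda H^2+HB+K(\eta+\lambda)(\eta+\rho_k).$$

We bound $B$ by Lemma 2, with $W=\mathrm{Var}_Pv^*$ and $\lambda=\sqrt{AL/(nH)}$. For the pair $(\hat P_k,P)$ we take $A=1$. For the pair $(\hat P_{k+1},\hat P_k)$, the quantity $(P^1-P^2)v^*(x)$ is a mean of $n$ i.i.d. centered variables of variance $2\alpha W(x)$, and we take $A=2\alpha+HL/n$. In both cases $\lambda H\le\min(1,A)$. Using Step 2 for the last term, we obtain
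$$\big[\|y_k-v_{\pi_k}\|\big]_2\le CH^{3/2}\epsilon_n+\frac Kn,\qquad\big[\|d_{k+1}\|\big]_2\le C\sqrt\alpha H^{3/2}\epsilon_n+\frac Kn.\tag{7}$$

**Step 4: games.** Take $\lambda=\sqrt{L/(nH)}$, $P^1=\hat P_k$ and $P^2=P$. By (5) and Lemma 1,
$$\psi(y_k)\ge\mathcal T_{\mu^*}\psi(u_k)-\lambda H-\beta(u_k).$$
The map $u\mapsto\psi(u)-u$ is $2\lambda H$-Lipschitz on $[0,H]$, and $u_k=y_{k-1}+d_k$. Therefore
$$\psi(y_k)\ge\mathcal T_{\mu^*}\big(\psi(y_{k-1})+d_k\big)-e_k,\qquad e_k=\lambda H+\beta(u_k)+2\lambda H\|d_k\|.\tag{8}$$
Since $\|u_k-v^*\|\le\rho_{k-1}+H^2\eta_k$, inequalities (6), (7) and Lemma 2 give $Ee_k\le C\sqrt H\epsilon_n+K/n$. Iterating (8) and using $y_k\ge\psi(y_k)$,
$$\limsup_kE\|(v^*-y_k)_+\|\le H\limsup_kE(\|d_k\|+e_k).$$
Finally, $\ell_k\le\|(v^*-y_k)_+\|+\|y_k-v_{\pi_k}\|$. With (7), this proves the first bound.

**Step 5: MDPs.** Now every $\mathcal T_\mu$ is affine, with linear part $\gamma P_\mu$. Iterating (8) from a large $k_0$ gives
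$$\|(v^*-y_k)_+\|\le\Big\|\sum_{j=k_0+1}^k(\gamma P_{\mu^*})^{k-j+1}d_j\Big\|+\sum_{j=k_0+1}^k\gamma^{k-j}e_j+2H\gamma^{k-k_0}.\tag{9}$$
Only the first sum needs a new bound. In an MDP,
$$v_\pi[P']-v_\pi=\sum_{t\ge0}\gamma^{t+1}P_{\pi(0)}\cdots P_{\pi(t-1)}\,(P'-P)_{\pi(t)}\,v^{t+1}_\pi[P'].$$
Replacing $v_\pi^{t+1}[P']$ by $v_\pi^{t+1}$ makes the right side linear in $P'-P$. When $P'=\hat P_j$, the error of this replacement is at most $H^3\eta_j^2$.

Let $\mathcal F_j$ be generated by the first $j$ batches. Then $\pi_j$ is $\mathcal F_j$-measurable, and $E[\hat P_{j+1}-\hat P_j\mid\mathcal F_j]=-\alpha(\hat P_j-P)$. Consequently,
$$E\big\|E[d_{j+1}\mid\mathcal F_j]+\alpha(y_j-v_{\pi_j})\big\|\le K/n .$$
By (7), the conditional means contribute at most $C\alpha H^{5/2}\epsilon_n+K/n$ to the expectation of (9).

For martingale differences $X_j\in\mathbb R^S$ and $q\geq2$, the smoothness of $\ell_q$ gives $E\|\sum_jX_j\|_q^2\le(q-1)\sum_jE\|X_j\|_q^2$ [13]. Taking $q=L$ yields $E\|\sum_jX_j\|^2\le e^2L\sum_jE\|X_j\|^2$. By (7), the centered parts of the $d_j$ therefore contribute at most $C\sqrt{HL}\,\sqrt\alpha H^{3/2}\epsilon_n+K/n$. This proves the second bound. □

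## E Proof of Theorem 4

Let $J=\lfloor N^{1/3}\rfloor$ and $\zeta=\frac12\sqrt{\log J}\ge c\sqrt L$. If the constant in $N\ge H^C$ is large enough, then $J\ge(8H)^8$. Every game below has at most $4HJ^2\le N$ triples.

Let $G_1,\dots,G_J$ be independent standard normal variables. Let $G_0$ be a centered normal variable of variance at most $1$, possibly dependent on them. Gaussian tail bounds give $\Pr(\max_{j\geq1}G_j\le2\zeta)\le J^{-1/8}$ and $\Pr(G_0\ge\zeta)\le J^{-1/8}$. Hence
$$\Pr\big(\max_{j\ge1}G_j-G_0>\zeta\big)\ge1-\frac1{4H}.\tag{10}$$

In each game, $\delta$ is proportional to $1/\sqrt n$. For large $n$, we thus have $M\delta\le1/2$ and all rewards lie in $[0,1]$. When a rate is a sum of two terms, it suffices to attain each term separately.

**Estimating a lottery.** Write the estimated value of a lottery paying $r$ as $rVX$.

In an empirical game, $X=(1-\gamma^2)/(1-\gamma\hat p)$, where $\hat p$ is the observed survival frequency. By the delta method, $\sqrt n(X-1)$ converges in law to $\kappa G_1$, where
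$$\kappa^2=\frac{\gamma^3H}{(1+\gamma)^2}\ge\frac H{18}.$$

With untruncated rollouts, $X$ is the mean of $n$ copies of $(1+\gamma)(1-\gamma^T)$, where $\Pr(T>t)=\gamma^t$. We have $E\gamma^T=\gamma/(1+\gamma)$ and $E\gamma^{2T}=\gamma^2/(1+\gamma+\gamma^2)$. So the same convergence holds with
$$\kappa^2=\frac{\gamma^3}{1+\gamma+\gamma^2}\ge\frac1{14}.$$

**PSDP2, and NSPI with $\alpha=1$.** Use the ladder with $\delta=\kappa\zeta/\sqrt n$, for the relevant $\kappa$. Suppose that $\mu_{k-1}$ stops at $i-1$.

Whatever the period, the evaluation at iteration $k$ begins with $\mu_{k-1}$. Up to the common factor $\gamma^{i+1}(1-\delta)^{i-1}V$, the estimates at state $i$ are therefore $X_0$ for descending and $(1-\delta)X_j$ for stop action $j$. Given the past, $X_0,\dots,X_J$ are independent copies of $X$. For PSDP2, truncating the rollouts changes each estimate by at most $H\gamma^k$.

The variable $\sqrt n\big((1-\delta)\max_{j\geq 1}X_j-X_0\big)/\kappa$ converges in law to $\max_{j\geq1}G_j-G_0-\zeta$. By (10), for large $n$ and then large $k$, the strategy $\mu_k$ stops at $i$ with conditional probability at least $1-1/(2H)$.

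Every strategy stops at $0$. Applying this step $M$ times shows that $\mu_k$ stops at $M$ with probability at least $1/2$. In that case
$$\ell_k\ge\gamma^{M+1}V\big(1-(1-\delta)^M\big)\ge cH^2\delta\ge c\kappa H^2\epsilon_n .$$
This proves part 2, and part 3 for $\alpha=1$.

**NSPI, first term.** Take one state with $J+1$ actions, leading to distinct lotteries. Lottery $0$ pays $1$ and the others pay $1-\delta$, with $\delta=\kappa\zeta/\sqrt n$. The law of a single batch does not depend on $\alpha$. By the same comparison as above, $\mu_k$ picks a wrong action with probability at least $1/2$. It then loses $\gamma V\delta\ge cH^{3/2}\epsilon_n$.

**NSPI, second term.** Let $\alpha>0$, and use the guessing ladder with $\delta=\gamma V\kappa\zeta\sqrt{2\alpha/n}$. Let $Y^k_b$ be $\gamma$ times the value of lottery $b$ in empirical game $k$. A bar denotes an average over $b$.

The estimated payoff for stopping at $i$ with actions $(a,b)$ is
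$$\gamma^i\big(\tfrac12\mathbf 1_{a=b}+(M-i)\delta+Y_b^k\big).$$
For any mixed guess $\mu$, the average over $b$ of $\frac12\mu(b)+Y^k_b$ equals $\frac1{2J}+\bar Y^k$. So if $\max_b|Y^k_b-\bar Y^k|\le\frac1{2J}$, the unique maximin guess is the *equalizer*
$$\mu(b)=\tfrac1J+2(\bar Y^k-Y^k_b),$$
and stopping is worth
$$\gamma^i\big((M-i)\delta+\tfrac1{2J}+\bar Y^k\big).$$

Suppose that $\mu_{k-1}$ stops at $i-1$ with the equalizer of batch $k-1$, and put $D=Y^k-Y^{k-1}$. Whatever the opponent plays at $i$, descending is then estimated at
$$\gamma^i\big((M-i+1)\delta+\tfrac1{2J}+\bar Y^{k-1}+\min_bD_b\big).$$
If $\bar D-\min_bD_b>\delta$, this is strictly less than the value of stopping. In that case $\mu_k$ stops at $i$ with the equalizer of batch $k$.

The $D_b$ are independent, and their law does not depend on $k$. By the delta method, $\sqrt nD_b$ converges in law to $-\gamma V\kappa\sqrt{2\alpha}\,G_b$. Apply (10) with $G_0=\bar G$. For large $n$, with probability at least $1-1/(2H)$, both equalizers exist and $\bar D-\min_bD_b>\delta$.

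At state $0$ the algorithm plays the equalizer whenever it exists. A union bound over $M$ consecutive iterations shows that $\mu_k$ stops at $M$ with probability at least $1/2$.

In the true game, stopping at $M$ guarantees at most $\gamma^M(\frac1{2J}+\gamma V)$. Descending to $0$ and guessing uniformly guarantees $\gamma^MM\delta$ more. Hence
$$E\ell_k\ge\tfrac12\gamma^MM\delta\ge c\sqrt\alpha H^{5/2}\epsilon_n ,$$
which completes part 3.

**NSVI, a limit law.** Let $\hat p_1,\hat p_2,\dots$ be independent copies of $\hat p$, and set $Z=\sum_{t\ge0}\gamma^t\hat p_1\cdots\hat p_t$. Then
$$Z-V=V\sum_{t\ge1}\gamma^t\hat p_1\cdots\hat p_{t-1}(\hat p_t-\gamma).$$
The $t$-th term has second moment at most $V^2\gamma^{2t}/n$, so we may pass to the limit term by term. Thus $\sqrt n(Z-V)$ converges in law to $\sigma G_1$, where
$$\sigma^2=\frac{V^2\gamma^3}{(1+\gamma)(1+\gamma^2)}\ge\frac{H^2}{60}.$$

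**NSVI, second term.** We may assume $m\le\sqrt H$, since otherwise the first term dominates. Take $J$ disjoint waiting rooms with $\delta=\gamma\sigma\zeta/\sqrt n$. In each of them $v^*(z)=V$.

At iteration $k$, exiting is estimated at $V+\gamma(v_{k-1}(x_0)-V)$. Waiting is estimated at
$$V-\delta+\gamma^m\big(v_{k-m}(z)-V\big)\ \ge\ V-\delta+\gamma^{m+1}\big(v_{k-m-1}(x_0)-V\big).$$
The cycle has length $m+1$, so in every batch $v_{k-1}(x_0)$ and $v_{k-m-1}(x_0)$ use samples from different states. They are independent, and each converges in law to $Z$ as $k\to\infty$.

For independent copies $Z,Z'$, the variable $\sqrt n\big(\gamma^{m+1}(Z'-V)-\gamma(Z-V)\big)$ has a centered normal limit with standard deviation at least $\gamma\sigma$. Apply (10) with $G_0=0$. For large $n$ and then large $k$, the strategy $\mu_k$ waits at some gate with probability at least $1/2$. From that gate $\mu_{k,m}$ waits forever, and loses
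$$\frac\delta{1-\gamma^m}\ge\frac{\delta H}m\ge\frac{cH^2\epsilon_n}m .$$

**NSVI, first term.** Take one state with $J+1$ actions, each of which stays in place with probability $\gamma$ and otherwise leads to the sink. Action $0$ has reward $1$ and the others have reward $1-\delta$, where
$$\delta=\frac{\gamma H}4\,\zeta\sqrt{\gamma(1-\gamma)/n}.$$
The iterate $v_{k-1}$ is at least the one obtained by always using action $0$, which converges in law to $Z$. Since $V>H/2$, we have $\Pr(v_{k-1}\ge H/4)\ge1/2$ for large $n$ and then large $k$.

On this event, $\mu_k$ is wrong as soon as some other action's survival frequency exceeds that of action $0$ by more than $\zeta\sqrt{\gamma(1-\gamma)/n}$. Batch $k$ is independent of $v_{k-1}$, so by (10) this has conditional probability at least $1/2$.

Each of the last $m$ strategies is therefore wrong with probability at least $1/4$. A wrong action at step $t$ costs $\gamma^{2t}\delta$. Hence $E\ell_k\ge\delta V/4\ge cH^{3/2}\epsilon_n$, which completes part 1. □
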